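# Private Distributed Stream Monitoring with Error That Shrinks with the Number of Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Organizations that watch a common condition over separate data streams need timely alerts that do not expose individual records. Friedman, Sharfman, Keren and Schuster showed how $k$ nodes and an untrusted coordinator can do this with $\epsilon$-differential privacy, for any statistic of sensitivity $\Delta$. Their protocol sustains $b$ violation rounds with an error margin of order $b\Delta/\epsilon$, however many nodes take part.**

**We show that additional nodes buy both accuracy and lifetime. Our bounds are for $d$-dimensional statistics and streams of $H$ rounds that are fixed in advance, and $\tilde O$ hides logarithmic factors. With the same $b$ violation rounds, we reduce the margin to $\tilde O((db/\sqrt k+1)\Delta/\epsilon)$. For fixed $d$ and a wide range of parameters, our precise bound is optimal up to a constant among protocols that stay silent while nothing changes. When the local statistics travel an average distance of at most $V$, we track their mean with error $\tilde O(\sqrt{d\Delta V/(\epsilon k)}+d\Delta/\epsilon)$. For $32kd\Delta/\epsilon\le V\le H\Delta$, even a trusted party that sees all the streams cannot improve this worst-case error by more than logarithmic factors.**

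## I. Introduction

Fraud detection, outbreak surveillance and network defense all call for an alert when a function of data held at several sites crosses a threshold. The sites are often unwilling to pool their records. Differential privacy [2] lets them cooperate, but each message, and even each decision to remain silent, draws on a finite privacy budget. The question is how accurately, and for how long, a given budget allows the system to be monitored.

Friedman et al. [1] gave a general answer based on *safe zones*. Each of $k$ nodes derives a vector of sensitivity $\Delta$ from its stream and tests privately whether this vector has left an assigned region. If it has, the nodes synchronize in a *violation round*. Their main result (Theorems 5.3–5.5 of [1]) is that $b$ violation rounds can be sustained with $\epsilon$-differential privacy, and that a local test is correct with probability $1-2\delta$ outside a margin of

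$$\frac{6b\Delta}{\epsilon}\ln\frac{1-\delta}{\delta^{1.5}}. \tag{1}$$

This margin does not decrease with $k$. Neither does the error $\tilde O(\sqrt{\Delta V/\epsilon})$ obtained when every node runs a sparse vector tracker, in the manner of [6], on a scalar statistic whose total movement is $V$. Independent noise cancels when the coordinator averages the reports, but the lag of silent nodes may point the same way at every node. To our knowledge, no earlier method for general statistics avoids this loss.

We avoid it by letting only a small random part of the system watch for small changes at any moment. Throughout, the streams have $H$ rounds and are fixed in advance, $\epsilon\le1$, and $\tilde O$ hides powers of $\ln(kH/\delta)$. Our contributions are as follows.

- **A smaller margin with the same violation budget.** We give a safe-zone protocol whose verdicts on the global condition are all correct, with probability $1-\delta$, outside a margin of $\tilde O((db/\sqrt k+1)\Delta/\epsilon)$ (Theorem 5.1). For fixed dimension $d$ this improves (1) by a factor of $\min\{b,\sqrt k\}$, up to logarithms.

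- **A matching lower bound.** Fix $d$ and $\delta$. Let $H$ be large, $\ln^4H\le k\le H$, $2\le b\le H$ and $\epsilon\ge H^{-1/2}$. Among protocols that stay silent while the statistics are constant, the optimal worst-case margin is
$$\Theta\Big(\frac{\Delta}{\epsilon}\Big(b\sqrt{\frac{\ln b}{k}}+\ln H\Big)\Big)$$
(Corollary 6.4).

- **A lifetime linear in the number of nodes.** If the local vectors travel an average distance of at most $V$, a one-way protocol tracks their mean with error $\tilde O(\sqrt{d\Delta V/(\epsilon k)}+d\Delta/\epsilon)$ (Theorem 5.2). For fixed $d$ and a target error above the second term, it tolerates $k$ times more movement than separate sparse vector trackers, up to logarithms. For $32kd\Delta/\epsilon\le V\le H\Delta$ it matches, up to logarithms, a worst-case lower bound that holds even for a trusted third party (Theorem 6.1).

Both protocols satisfy pure $\epsilon$-differential privacy on all inputs, against a malicious coordinator and without cryptography (Theorem 5.3).

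Section II reviews earlier work, Section III defines the problem, and Section IV collects tools. The protocols are in Section V and the lower bounds in Section VI. Section VII discusses limitations.

## II. Related Work

Privacy under continual observation originates with Dwork et al. [3] and Chan et al. [4], whose dyadic decomposition of time we use. Their tree counters have polylogarithmic error because one record affects few increments of a running sum. Huang et al. [8] obtain near-optimal multiparty protocols for item frequencies, which are also sums. For a general statistic, one record may alter every increment, and the standard tool is the sparse vector technique [5]. It underlies the transformation for monotone functions in [3] and the protocol of [1], and a recent threshold-based framework for monotone statistics appears in [7]. Henzinger, Sricharan and Steiner [6] analyze the technique in terms of total change and obtain tight bounds for a single curator counting distinct elements. Together with [1], theirs is the closest work to ours.

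Locally private protocols for evolving data do average over users. They assume that users sample from slowly changing distributions [9], or that each user holds a bit that rarely changes [10], [11], or a sparse vector with bounded entries [12]. Our nodes may hold values far larger than the influence of one record. Asi et al. [13] propose the sparse vector technique as an additional primitive of federated systems. We assume no joint primitive.

Several of our ingredients come from non-private algorithms. Safe zones stem from geometric monitoring [14], and Samoladas and Garofalakis [15] replace separate local conditions by a sum of convex functions. Signaling with probability proportional to a local excess is used by Cormode, Muthukrishnan and Yi [16]. Sampling saves communication in count tracking [17] and in geometric monitoring [18]. Estimating a telescoping sum with fewer samples at finer levels is the idea of multilevel Monte Carlo [19], [20]. Our contribution is to use such sampling to divide the privacy cost of threshold tests among the nodes, and to show how far this can go.

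The lower bounds use packing [21], the information bound for private protocols [22], and the independence of inputs given a transcript, as in the lower bound for a single private sum [23].

## III. Scenario and Goals

There are $k\ge2$ nodes, and they communicate only with a coordinator. Node $i$ starts with a stream prefix $S_i(0)$ and receives one element in each round $t=1,\dots,H$. A public function $g$ gives its *local vector* $v_i(t)=g(S_i(t))\in\mathbb R^d$. The *global vector* is $v_g(t)=\frac1k\sum_iv_i(t)$. For an arbitrary function $f$ and threshold $T$, the *admissible region* is $\mathcal A=\{v:f(v)\le T\}$. In each round the coordinator issues a verdict, "breach" or "no breach".

Norms and distances are Euclidean. The streams do not depend on the protocol's randomness. We assume $0<\epsilon\le1$ and $0<\delta\le1/4$, and put
$$L=\ln(12k^2H/\delta).$$

### A. Threat Model and Privacy Goals

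Two streams, or two prefixes, are *adjacent* if they differ by the replacement of one element. Our only assumption on $g$ is that $\|g(S)-g(S')\|\le\Delta$ for adjacent prefixes.

*Definition 3.1 (Privacy):* A protocol is *$\epsilon$-private* if, for every node $i$ and every joint strategy of the coordinator and the other nodes, replacing $S_i$ by an adjacent stream changes the probability of any event in their joint view by a factor of at most $e^\epsilon$.

The view includes the timing of messages. Parties may use public coins and independent private coins, and the adversary is computationally unbounded.

### B. Performance Goals

**Accuracy.** The verdict "no breach" is *$\alpha$-correct* if $\operatorname{dist}(v_g(t),\mathcal A)\le\alpha$. The verdict "breach" is $\alpha$-correct if $\operatorname{dist}(v_g(t),\mathbb R^d\setminus\mathcal A)\le\alpha$. These conditions express recall and specificity with *margin* $\alpha$. An estimate within $\alpha$ of $v_g(t)$ yields $\alpha$-correct verdicts for all $f$ and $T$ at once.

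**Uptime.** We use two measures. A protocol *sustains $b$ violation rounds* if it issues verdicts up to and including the $b$-th round $t\ge1$ in which a message is sent, or up to round $H$ if there is no such round. The second measure is how much movement it tolerates. The *drift* up to round $t$ is
$$\frac1k\sum_{i=1}^k\sum_{s=1}^t\|v_i(s)-v_i(s-1)\|.$$

**Silence.** A protocol is *quiet* if, whenever all local vectors are constant in time, with probability at least $3/4$ it sends no message after round $0$.

## IV. Background

### A. Concentration Bounds

If $N$ is a sum of independent $[0,1]$-valued variables and $\mathbb EN\le\mu\le y$, the Chernoff bound gives $\Pr[N\ge y]\le(e\mu/y)^y$. We also need Bernstein's inequality for vectors.

*Lemma 4.1 ([24, Theorems 3.1 and 3.3]):* Let $E_1,\dots,E_n$ be martingale differences in $\mathbb R^d$. Suppose that, almost surely, for every integer $m\ge2$,
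$$\sum_j\mathbb E\big[\|E_j\|^m\mid\text{past}\big]\le\tfrac{m!}{2}B^2\Gamma^{m-2}.$$
Then $\|\sum_jE_j\|\le B\sqrt{2\lambda}+2\Gamma\lambda$ with probability at least $1-2e^{-\lambda}$.

### B. Differential Privacy Tools

We say that an $\eta$-differentially private step *costs* $\eta$. Costs add under adaptive composition.

*1) Vector noise:* Let $\Lambda(z)$ be the distribution on $\mathbb R^d$ with density proportional to $e^{-\|y\|/z}$ [21]. By the triangle inequality, adding it to a vector of sensitivity $s$ costs $s/z$.

*Lemma 4.2:* A vector $Y\sim\Lambda(z)$ has mean zero and $\mathbb E\|Y\|^m\le m!(dz)^m$. With probability at least $1-2e^{-\lambda}$, the average of $k$ independent copies has norm at most $2dz(\sqrt{\lambda/k}+\lambda/k)$.

*Proof:* The distribution is symmetric, and $\|Y\|$ has a Gamma distribution with $m$-th moment $z^md(d+1)\cdots(d+m-1)\le m!(dz)^m$. Apply Lemma 4.1 with $B=dz\sqrt{2k}$ and $\Gamma=dz$. ∎

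*2) Threshold tests:* The procedure $\mathrm{Test}(w)$ receives real queries $y_1,y_2,\dots$ of sensitivity $2\Delta$. At its first query it draws $\rho\sim\mathrm{Laplace}(w/(6L))$, and for each query it draws $\nu_j\sim\mathrm{Laplace}(w/(3L))$. It *fires* and stops at the first $j$ with $y_j+\nu_j\ge w/2+\rho$. This is the AboveThreshold algorithm. Put $\kappa=24\Delta L$.

*Lemma 4.3 ([5, Theorem 3.23]):* $\mathrm{Test}(w)$ costs $\kappa/w$, for any number of adaptively chosen queries.

Call an execution *faithful* if every Laplace variable drawn by a test is smaller in absolute value than $L$ times its scale. Each variable violates this with probability $e^{-L}$. In a faithful execution $|\nu_j-\rho|<w/2$, so a test never fires on a query $y_j\le0$ and always fires on a query $y_j\ge w$.

### C. Safe Zones

The *side* of a point $o$ is whichever of $\mathcal A$ and $\mathbb R^d\setminus\mathcal A$ contains it. A *safe zone for $o$* is a closed convex set that contains $o$ and lies in the closure of its side. The balls used in [1] are one choice. Our guarantees hold for any rule that chooses the zone.

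## V. Monitoring with a Shared Privacy Cost

### A. Naive Approach and Outline

This subsection is informal. It ignores logarithms and takes $d=1$.

Noticing a movement of size $w$ costs about $\Delta/w$. If every node must notice movements of size $\alpha$ on $b$ occasions, then $\alpha\approx b\Delta/\epsilon$, which is (1). Substituting $b=V/\alpha$ gives $\alpha\approx\sqrt{\Delta V/\epsilon}$.

However, the global vector moves by $\alpha$ only if the local movements total at least $k\alpha$. Our first protocol gives each node a random slack of up to about $k\alpha$. However the movement is divided among the nodes, one of them is likely to exceed its slack, while a typical node pays only $\Delta/(k\alpha)$. The main remaining error is the noise added during synchronization, and this averages out.

The second protocol does not synchronize. It cuts each movement into layers of sizes $\alpha,2\alpha,\dots,\sigma=\sqrt k\,\alpha$, and examines a layer of size $w$ with probability $(w/\sigma)^2$. After reweighting, each layer has variance about $\sigma^2$, which averaging reduces to $\alpha^2$. There are about $V/w$ movements of size $w$, so each layer costs
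$$\frac Vw\cdot\frac{w^2}{\sigma^2}\cdot\frac\Delta w=\frac{V\Delta}{k\alpha^2}.$$
We place each threshold test so that its outcome is uncertain only where its layer is exactly zero. Faithful tests then add no bias.

### B. Safe Zones with Random Slack

Fix integers $1\le b\le H$ and $q\ge1$, and set
$$\lambda=\ln\frac{10b}{\delta},\qquad R=\frac{6b\kappa\ln(1+k)}{\epsilon}\Big(\frac{4k}{\delta}\Big)^{1/q},\qquad F=\frac{2q\kappa}{\epsilon}+\frac Rk.$$

**Algorithm 1: RandomSlack.** A *recovery* is run in round $0$ and in every violation round. A recovery in round $\tau$ has three steps.

1. Node $i$ sends $v_i(\tau)+Y_i$, with fresh $Y_i\sim\Lambda(4b\Delta/\epsilon)$. A node answers at most $b+1$ such requests.
2. The coordinator computes the average $o$ of the answers, and declares a breach if and only if $f(o)>T$. After the $(b+1)$-st recovery it halts. Otherwise it broadcasts $o$ and a safe zone $Z$ for $o$.
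3. Node $i$ discards its previous test and draws a fresh *slack* $w_i$ uniformly from $[F,F+R]$. If the sum of $\kappa/w$ over all slacks it has drawn exceeds $\epsilon/2$, the node is *overdrawn* and runs no test. Otherwise it starts $\mathrm{Test}(w_i)$.

Each subsequent round $t$ has two steps.

4. Node $i$ submits $u_i(t)=\operatorname{dist}\big(o+v_i(t)-v_i(\tau),\,Z\big)$ to its test, and alerts the coordinator if the test fires.
5. If there is an alert, the round is a violation round. Otherwise the previous verdict is repeated.

The protocol sends $O(kb)$ messages, as does that of [1].

### C. Layered Tracking

For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$, and put $x_i(t)=v_i(t)-v_i(t^-)$. This vector has sensitivity $2\Delta$. Let $P(t)$ consist of the positive terms of $t,t^-,t^{--},\dots$, and let $h=\lfloor\log_2H\rfloor+1$. Then $|P(t)|\le h$ and
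$$v_i(t)=v_i(0)+\sum_{s\in P(t)}x_i(s),\qquad\sum_{s\le t}\|x_i(s)\|\le h\sum_{s\le t}\|v_i(s)-v_i(s-1)\|. \tag{2}$$
The inequality holds because the intervals $(s^-,s]$ have at most $h$ different lengths, and those of equal length are disjoint.

Given a drift allowance $V>0$, set
$$J=\lceil\log_4k\rceil,\qquad\epsilon'=\frac{\epsilon}{(J+2)^2},\qquad D=2\kappa+4d\Delta,$$
$$r=\sqrt{\frac{32hVD}{k\epsilon'}}+\frac{2LD}{\epsilon'},\qquad r_j=2^jr,\qquad c_j=\Big\lfloor\frac{\epsilon'r_j}{D}\Big\rfloor.$$

The drift may be spread unevenly, so each node passes through *stages* $\ell=0,\dots,J$ at its own pace. Stage $\ell$ has *layers* $j=2\ell,\dots,J+\ell$, with sampling probabilities $p_{\ell j}=4^{j-J-\ell}$. Let $\pi_j$ be the projection onto the ball of radius $r_j$ about the origin, and define
$$\varphi_{\ell j}(x)=\begin{cases}\pi_{j+1}(x)-\pi_j(x),&j<J+\ell,\\ x-\pi_j(x),&j=J+\ell.\end{cases}$$
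Each $\varphi_{\ell j}$ is 2-Lipschitz and vanishes when $\|x\|\le r_j$. Its norm is at most $r_j$, except in the top layer, where $p_{\ell j}=1$. The layers telescope:
$$x=\pi_{2\ell}(x)+\sum_{j=2\ell}^{J+\ell}\varphi_{\ell j}(x). \tag{3}$$

**Algorithm 2: LayeredTracking.** In round $0$, node $i$ sends $v_i(0)$ plus noise from $\Lambda(\Delta/\epsilon')$ and enters stage $0$. On entering a stage it starts a separate $\mathrm{Test}(r_j/2)$ for each layer $j$. In round $s\ge1$, in stage $\ell$, it does the following for each layer $j$.

1. Draw a fresh bit $\xi$ that equals $1$ with probability $p_{\ell j}$.
2. If $\xi=1$, submit $\|x_i(s)\|-r_j/2$ to the layer's test.
3. If the test fires, restart it and send the *report* $\big(\varphi_{\ell j}(x_i(s))+Y\big)/p_{\ell j}$, labeled $(\ell,j)$, with fresh $Y\sim\Lambda(r_j/d)$.

If at the end of a round some layer $j$ has made $c_j$ reports in the current stage, the node enters the next stage. After stage $J$ it stops.

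Let $\hat x_i(s)$ be the sum of node $i$'s reports in round $s$, or zero if there are none. The coordinator's estimate $\hat v(t)$ is the average of the initial messages plus $\frac1k\sum_i\sum_{s\in P(t)}\hat x_i(s)$. The coordinator sends no messages.

### D. Accuracy and Privacy Guarantees

*1) Accuracy Guarantees:*

**Theorem 5.1 (Accuracy with a violation budget).** Algorithm 1 is quiet and sustains $b$ violation rounds. With probability at least $1-\delta$, both of the following hold.

(a) Every verdict is $\alpha_1$-correct, where
$$\alpha_1=\frac{8db\Delta}{\epsilon}\Big(\sqrt{\frac\lambda k}+\frac\lambda k\Big)+\frac{2q\kappa}{\epsilon}+\frac{(1+\lambda)R}{k}.$$

(b) Round $t$ is a violation round only if $o+v_i(t)-v_i(\tau)\notin Z$ for some node $i$.

For $q=\lceil\ln(4k/\delta)\rceil$ we have $\alpha_1=\tilde O((db/\sqrt k+1)\Delta/\epsilon)$.

*Proof:* We exclude four kinds of failure.

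**Unfaithful tests.** At most $k(b+H)\le2kH$ Laplace variables are drawn, so the execution is unfaithful with probability at most $2kHe^{-L}\le\delta/4$.

**Overdrawn nodes.** Consider $b$ independent slacks of one node. Each satisfies $\kappa/w\le\epsilon/(2q)$ and
$$\mathbb E[\kappa/w]=\frac\kappa R\ln\Big(1+\frac RF\Big)\le\frac\kappa R\ln(1+k).$$
The variables $2q\kappa/(\epsilon w)$ therefore lie in $[0,1]$, and their sum has mean at most $\frac q3(\delta/(4k))^{1/q}$. The node is overdrawn only if this sum exceeds $q$. By the Chernoff bound this has probability at most $\delta/(4k)$, giving $\delta/4$ over all nodes.

**Inaccurate recoveries.** By Lemma 4.2, in each recovery $\|o-v_g(\tau)\|$ exceeds the first term of $\alpha_1$ with probability at most $2e^{-\lambda}$.

**Missed movements.** Condition on the execution up to step 2 of one of the first $b$ recoveries. Since the streams are fixed, this determines $u_i(t)$ for all $i$ and all $t>\tau$. Let $t^*$ be the first such round, if any, with
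$$\frac1k\sum_iu_i(t^*)>F+\frac{\lambda R}{k}.$$
The new slacks are independent of $t^*$ and of these values, and $\Pr[w_i>u]\le\exp(-(u-F)/R)$ for every real $u$. Hence
$$\Pr\big[w_i>u_i(t^*)\text{ for all }i\big]\le\exp\Big(-\sum_i\frac{u_i(t^*)-F}{R}\Big)\le e^{-\lambda}.$$

**Combining the bounds.** The total failure probability is at most $\delta/2+(3b+2)e^{-\lambda}\le\delta$. Suppose no failure occurs. A faithful test fires only when $u_i(t)>0$. This proves (b), and it proves quietness because $o\in Z$.

A verdict issued in a recovery is $\alpha_1$-correct because $\|o-v_g(\tau)\|\le\alpha_1$. If $t^*$ exists, some node has $u_i(t^*)\ge w_i$, so the next recovery occurs no later than $t^*$. In every silent round $t$ before that recovery, convexity of $\operatorname{dist}(\cdot,Z)$ gives
$$\operatorname{dist}\big(o+v_g(t)-v_g(\tau),Z\big)\le\frac1k\sum_iu_i(t)\le F+\frac{\lambda R}k.$$
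Adding $\|o-v_g(\tau)\|$ yields $\operatorname{dist}(v_g(t),Z)\le\alpha_1$. Since $Z$ lies in the closure of the announced side, (a) follows. ∎

**Theorem 5.2 (Accuracy with a drift budget).** Algorithm 2 is quiet. Let $t_V\le H$ be the last round up to which the drift is at most $V$. With probability at least $1-\delta$, we have $\|\hat v(t)-v_g(t)\|\le\alpha_2$ for all $t\le t_V$, where
$$\alpha_2=r\Big(1+5h+16L+18\sqrt{h(J+1)L}\Big)=\tilde O\Big(\sqrt{\frac{d\Delta V}{\epsilon k}}+\frac{d\Delta}{\epsilon}\Big).$$
On the same event, $\tilde O(k\sqrt{\epsilon V/(d\Delta)}+k^{3/2})$ messages are sent up to round $t_V$.

*Proof:* We consider only rounds up to $t_V$. Let $V_i$ be the length of the path of $v_i$ in these rounds, and let $\ell_i$ be the least $\ell\ge0$ with $V_i\le4^\ell V$. Since $\sum_iV_i\le kV$ and $k\le4^J\le4k$,
$$\ell_i\le J,\qquad\sum_i4^{\ell_i}\le\sum_i\Big(1+\frac{4V_i}{V}\Big)\le5k. \tag{4}$$
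The execution is unfaithful with probability at most $2kH(J+1)e^{-L}$. If the local vectors are constant, every query is negative and a faithful execution has no reports. Thus the protocol is quiet.

**Node $i$ never completes stage $\ell_i$.** For this step, regard the bits $\xi$ as drawn in advance for every stage, layer and round. Fix a layer $j$ of stage $\ell_i$, and let $N$ count the rounds with $\xi=1$ and $\|x_i(s)\|>r_j/2$. By (2), at most $2hV_i/r_j$ rounds meet the second condition, so
$$\mathbb EN\le\frac{2h\,4^{\ell_i}V}{r_j}\cdot\frac{r_j^2}{4^{J+\ell_i}r^2}\le\frac{2hVr_j}{kr^2}\le\frac{\epsilon'r_j}{16D}.$$
Since $\epsilon'r_j/D\ge2L$, we have $c_j\ge\epsilon'r_j/(2D)\ge\max\{8\,\mathbb EN,L\}$. The Chernoff bound gives $\Pr[N\ge c_j]\le(e/8)^{c_j}\le e^{-L}$.

Let $\mathcal G$ be the event that the execution is faithful and that $N<c_j$ for all of these at most $k(J+1)$ pairs $(i,j)$. A faithful layer reports only in rounds counted by $N$. Hence, on $\mathcal G$, no node $i$ completes stage $\ell_i$.

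**Decomposing the error.** Suppose node $i$ is in stage $\ell$ in round $s$. For a layer $j$, abbreviate $p=p_{\ell j}$ and $\varphi=\varphi_{\ell j}(x_i(s))$. Let $\chi\le\xi$ indicate that a report is sent, and regard $Y$ as drawn in either case. Define
$$E_{sij}=\mathbf 1[\ell\le\ell_i]\Big(\Big(\frac\xi p-1\Big)\varphi+\frac{\chi Y}{p}\Big).$$
Put $E_{sij}=0$ if $j$ is not a current layer or the node has stopped.

If $\varphi\ne0$, the query exceeds $r_j/2$, so a faithful test fires whenever $\xi=1$. Thus $\chi\varphi=\xi\varphi$ on $\mathcal G$. On this event, (3) gives
$$\hat x_i(s)-x_i(s)=\sum_jE_{sij}-\pi_{2\ell}(x_i(s)),\qquad\|\pi_{2\ell}(x_i(s))\|\le4^{\ell_i}r. \tag{5}$$

**Bounding the random part.** In this step we do not condition on $\mathcal G$. Order the triples $(s,i,j)$ lexicographically, and reveal randomness as it is used. The stage in round $s$ is determined by earlier rounds, $\xi$ is fresh with mean $p$, and $Y$ is centered and independent of $\chi$. So the $E_{sij}$ are martingale differences.

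For $m\ge2$, the bounds $|\xi/p-1|\le1/p$ and $\operatorname{Var}(\xi/p)\le1/p$ give $\mathbb E|\xi/p-1|^m\le p^{1-m}$. Either $\|\varphi\|\le r_j$, or $p=1$ and the first summand of $E_{sij}$ is zero. Using Lemma 4.2 and $\chi\le\xi$,
$$\mathbb E\big[\|E_{sij}\|^m\mid\text{past}\big]\le2^{m-1}(1+m!)\,r_j^mp^{1-m}\le m!\,\frac{4r_j^2}{p}\Big(\frac{2r_j}{p}\Big)^{m-2}.$$
For $\ell\le\ell_i$ and $j\ge2\ell$,
$$\frac{4r_j^2}{p}=4^{J+\ell+1}r^2\le16k\,4^{\ell_i}r^2,\qquad\frac{2r_j}{p}=\frac{2\cdot4^{J+\ell}r}{2^j}\le8kr.$$

Fix $t\ge1$, and sum over $s\in P(t)$, all nodes, and the at most $J+1$ current layers of each node. By (4), Lemma 4.1 applies with $B^2=160h(J+1)k^2r^2$ and $\Gamma=8kr$. Except with probability $2e^{-L}$,
$$\Big\|\frac1k\sum_{s\in P(t)}\sum_{i,j}E_{sij}\Big\|\le r\big(18\sqrt{h(J+1)L}+16L\big).$$

**Combining the bounds.** By (4), the projections in (5) contribute at most $5hr$ to the error. By Lemma 4.2, the initial noise contributes at most $4dL\Delta/\epsilon'\le r$, except with probability $2e^{-L}$. With (2), the three contributions add up to $\alpha_2$. Since $J+1\le k$, the total failure probability is at most $(2k^2H+k^2+2H+2)e^{-L}\le\delta$. The asymptotic form follows from $h,J=O(L)$ and $D=O((d+L)\Delta)$.

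On $\mathcal G$, node $i$ makes at most
$$\sum_{\ell\le\ell_i}\ \sum_{j\le J+\ell}c_j\le4\cdot2^{J+\ell_i}\epsilon'r/D$$
reports. By (4), there are at most $k+40k^{3/2}\epsilon'r/D$ messages in all. Substituting $r$ gives the stated bound. ∎

*2) Privacy Guarantees:*

**Theorem 5.3.** Algorithms 1 and 2 are $\epsilon$-private on all inputs, whatever their drift.

*Proof:* Fix a node.

**Algorithm 1.** Condition on the node's sequence of slacks. It is independent of the data, and it determines which tests are run. For any $\tau$, $o$ and nonempty $Z$ that the coordinator supplies, $u_i(t)$ has sensitivity $2\Delta$, because distance to a set is 1-Lipschitz. By Lemma 4.3 and step 3, the tests cost at most $\epsilon/2$ in total. Abandoning a test early does not increase its cost. The recoveries cost at most $(b+1)\epsilon/(4b)\le\epsilon/2$. These steps run one after another, so adaptive composition applies.

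**Algorithm 2.** Condition on all the bits $\xi$. Consider a stage with a given starting round, and imagine that each layer $j$ continues until its own $c_j$-th report. Such a layer runs at most $c_j$ tests, each costing $2\kappa/r_j$. It releases at most $c_j$ vectors of sensitivity $4\Delta$, each costing $4d\Delta/r_j$. Its total cost is at most $c_jD/r_j\le\epsilon'$.

The layers use independent randomness and do not read one another's output, so together they cost at most $(J+1)\epsilon'$. The true output of the stage is a truncation of their joint output, at a round determined by that output. This round also fixes the start of the next stage. Composing the stages and the initial message gives $((J+1)^2+1)\epsilon'\le\epsilon$. ∎

## VI. Lower Bounds

We evaluate the protocols by comparing them with the best possible worst-case guarantees.

The first two bounds use a *schedule statistic* with parameters $m$ and $n$. Stream elements are arrays in $\{\pm1\}^{n\times d}$, and the initial prefix has $m$ elements. The statistic is zero in round $0$. In round $t\ge1$ it is $\Delta/(2\sqrt d)$ times the sum, over the initial elements, of row $\min\{t,n\}$. Its sensitivity is $\Delta$.

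A node *holds $X$* if its initial prefix consists of $m$ copies of $X$. Later elements are fixed arbitrarily. With $a=m\Delta/2$, its local vector is then $(a/\sqrt d)X_t$ for $1\le t\le n$, and its path has length at most $mn\Delta$.

### A. Comparison with a Trusted Third Party

**Theorem 6.1.** Let $32kd\Delta/\epsilon\le V\le H\Delta$. There is a statistic of sensitivity $\Delta$ with the following property. Suppose an $\epsilon$-differentially private algorithm sees all $k$ streams and, on every input of drift at most $V$, with probability at least $3/4$ estimates $v_g(t)$ within $\alpha$ in all rounds. Then
$$\alpha\ge\frac1{46}\sqrt{\frac{d\Delta V}{\epsilon k}}.$$

*Proof:* Take the schedule statistic with $m=\lfloor\sqrt{dV/(32\epsilon k\Delta)}\rfloor$ and $n=\lfloor V/(m\Delta)\rfloor$. The hypotheses give $m\ge1$ and $32k\le n\le H$. Also,
$$km\epsilon\le\frac{dV}{32m\Delta}\le\frac{nd}{16}.$$
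By the Gilbert–Varshamov bound, there are at least $e^{nd/8}$ arrays with pairwise Hamming distance at least $nd/4$. For each of them, consider the input on which all nodes hold it. Its drift is at most $V$.

Any two of these arrays differ in at least $d/4$ entries of some row, and in that round the global vectors are at distance at least $a$. If $\alpha<a/2$, the sets of accurate outputs are therefore disjoint. Any two of the inputs differ in $km$ elements. On one fixed input, each of these sets thus has probability at least $\frac34e^{-km\epsilon}$. This gives $1\ge\frac34e^{nd/16}$, which is false. Hence $\alpha\ge m\Delta/4$, and the claim follows from $\lfloor y\rfloor\ge y/2$ for $y\ge1$. ∎

In this range of $V$, the bound of Theorem 5.2 is $\tilde O(\sqrt{d\Delta V/(\epsilon k)})$. Algorithm 2 thus has the optimal dependence on $d$, $\Delta$, $V$, $\epsilon$ and $k$, up to logarithms.

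### B. The Number of Violation Rounds

In the next two theorems $d=1$, $f(v)=v$ and $T=0$, and $C_0$ is a sufficiently large absolute constant. We use a standard property of communication protocols. If the nodes' inputs and private coins are independent across nodes, they remain so given the messages, the public coins and the coordinator's coins. The reason is that consistency with a transcript is a separate condition on each node.

**Theorem 6.2.** Let $b\le H$ and $\min\{k,\ln b\}\ge C_0$. There is a statistic of sensitivity $\Delta$ with the following property. Suppose that on every input an $\epsilon$-private protocol, with probability at least $3/4$, gives $\alpha$-correct verdicts in all of the rounds $1,\dots,b$. Then
$$\alpha=\Omega\Big(\frac{b\Delta}{\epsilon}\sqrt{\frac{\min\{k,\ln b\}}{k}}\Big).$$

*Proof:* Take the schedule statistic with $n=b$ and $m=\lfloor b/(320\epsilon)\rfloor$. Let the nodes hold independent uniform vectors $X_i\in\{\pm1\}^b$, and write $U_t=\sum_iX_{it}$. Then $v_g(t)=aU_t/k$.

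Let $\Pi$ consist of the entire transcript, the public coins and the coordinator's coins. It determines all verdicts. Let $\mathcal F_t$ be generated by $\Pi$ and all $X_{is}$ with $s\le t$. Given $\mathcal F_{t-1}$, the signs $X_{1t},\dots,X_{kt}$ are independent, with means $\mu_{it}=\mathbb E[X_{it}\mid\Pi,X_{i1},\dots,X_{i,t-1}]$.

**Many rounds remain uncertain.** Changing $X_i$ changes $m$ elements, so it changes the law of $\Pi$ by a factor of at most $e^{m\epsilon}$. Hence $I(X_i;\Pi)\le m\epsilon\le b/320$. The chain rule and Pinsker's inequality give $\sum_t\mathbb E\mu_{it}^2\le b/160$. Jensen's inequality gives $\mathbb E(\sum_i\mu_{it})^2\le\mathbb EU_t^2=k$.

Call round $t$ *uncertain* if $\sum_i\mu_{it}^2\le k/8$ and $|\sum_i\mu_{it}|\le5\sqrt k$. This event belongs to $\mathcal F_{t-1}$. By Markov's inequality, the expected number of other rounds is at most $b/20+b/25<b/10$. So with probability at least $4/5$ there are at least $b/2$ uncertain rounds.

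**An uncertain round may be far on either side.** Condition on $\mathcal F_{t-1}$ in an uncertain round. At least $k/2$ nodes have $|\mu_{it}|\le1/2$. Put $M=\lfloor10^{-4}\min\{k,\ln b\}\rfloor$, and divide all nodes into $M$ groups, each containing at least $k/(4M)$ of these nodes.

The sum of the signs in a group has variance $\sigma^2\ge3k/(16M)\ge1600$. The centered signs are bounded by $2$, so by the Berry–Esseen theorem this sum exceeds its mean by $\sigma/2$ with probability at least $0.3-2/\sigma\ge1/4$. All groups do so with probability at least $4^{-M}\ge b^{-1/2}$. In that case
$$U_t\ge\tfrac15\sqrt{Mk}-5\sqrt k\ge\tfrac1{10}\sqrt{Mk},$$
because $M\ge2500$ when $C_0$ is large. The same argument applies to $-U_t$.

**Some verdict is wrong.** Suppose $\alpha<\frac a{10}\sqrt{M/k}$. In an uncertain round, either verdict then fails with conditional probability at least $b^{-1/2}$. If $G_t$ counts the uncertain rounds up to $t$, then
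$$\mathbf 1[\text{verdicts }1,\dots,t\text{ are }\alpha\text{-correct}]\cdot(1-b^{-1/2})^{-G_t}$$
is a supermartingale starting at $1$. All $b$ verdicts are therefore correct with probability at most $1/5+(1-b^{-1/2})^{b/2}<3/4$, a contradiction. Since $a=\Omega(b\Delta/\epsilon)$, the theorem follows. ∎

### C. The Cost of Silence

Both upper bounds contain a term that does not decrease with $k$. Quiet protocols cannot avoid such a term.

**Theorem 6.3.** Let $H\ge C_0$ and $\epsilon\ge H^{-1/2}$. There is a statistic of sensitivity $\Delta$ with the following property. Suppose a quiet $\epsilon$-private protocol issues verdicts as long as no message has been sent after round $0$. Suppose also that, on every input of drift at most $\Delta\ln H/\epsilon$, these verdicts are all $\alpha$-correct with probability at least $3/4$. Then $\alpha=\Omega(\Delta\ln H/\epsilon)$.

*Proof:* Let $m=\lfloor\ln H/(4\epsilon)\rfloor$, $a=m\Delta/2$ and $K=e^{m\epsilon}\le H^{1/4}$. The elements are bits, and the statistic is $\Delta$ times the number of ones, minus $a$. Suppose $\alpha<a$.

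On all-zero streams, with probability at least $1/2$, no message is sent after round $0$ and every verdict is "no breach". Among $n=\lfloor H/m\rfloor$ disjoint blocks of $m$ consecutive rounds, choose one that contains the first message after round $0$ with probability at most $1/n$. The *alternative* input has ones throughout this block at every node, and zeros elsewhere. Its drift is $m\Delta$, and $v_g=a$ at the end of the block.

Let $\Pi$ be the transcript before the block, together with all public coins and the coordinator's coins. It has the same law on both inputs. Let $G$ be the event that $\Pi$ has no message after round $0$ and that the coordinator, if it receives nothing during the block, sends nothing and ends the block with "no breach". This event is determined by $\Pi$, and $\Pr[G]\ge1/2$.

Given $\Pi\in G$, let $y_i$ and $y_i'$ be the probabilities that node $i$, receiving nothing, sends a message during the block on the zero input and on the alternative input. Apply privacy against an adversary that follows the protocol until the block and then stays silent. Since the law of $\Pi$ is unchanged, $y_i'\le z_i:=\min\{1,Ky_i\}$ almost surely. The nodes are independent given $\Pi$, and $z_i\ge y_i$, so
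$$1-\prod_i(1-y_i')\le\sum_iz_i\prod_{j<i}(1-z_j)\le K\sum_iy_i\prod_{j<i}(1-y_j)=K\Big(1-\prod_i(1-y_i)\Big).$$

Integrating over $G$ shows that, on the alternative input, $G$ occurs together with a message in the block with probability at most $K/n$. The protocol therefore stays silent and gives a wrong verdict with probability at least $1/2-K/n$. Since $n\ge2\sqrt H/\ln H$, this exceeds $1/4$ for large $H$, a contradiction. Hence $\alpha\ge a$. ∎

**Corollary 6.4.** Fix $d$ and $\delta\le1/4$. Let $H\ge C_0$, $\ln^4H\le k\le H$, $2\le b\le H$ and $H^{-1/2}\le\epsilon\le1$. Consider quiet $\epsilon$-private protocols that sustain $b$ violation rounds and, on every input, give only $\alpha$-correct verdicts with probability at least $1-\delta$. In the worst case over $g$, $f$ and $T$, the least achievable margin is
$$\alpha=\Theta\Big(\frac\Delta\epsilon\Big(b\sqrt{\frac{\ln b}{k}}+\ln H\Big)\Big).$$

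*Proof:* For the upper bound, take $q=10$ in Theorem 5.1. Here $L=O(\ln H)$ and $\lambda=\Theta(\ln b)=O(k)$, so the first two terms of $\alpha_1$ have the required order. The third term is $(b\Delta/\epsilon)\sqrt{\lambda/k}$ times
$$O\big(L\sqrt\lambda\,k^{-2/5}\ln k\big)=O\big(k^{3/8-2/5}\ln k\big)=O(1).$$

For the lower bound, embed the one-dimensional instances in the first coordinate. Theorem 6.3 gives the term $\ln H$. A protocol that sustains $b$ violation rounds issues verdicts in rounds $1,\dots,b$, and $k\ge\ln b$. Theorem 6.2 therefore gives the other term when $\ln b\ge C_0$. For smaller $b$, that term is $O(\ln H)$. ∎

## VII. Discussion and Future Work

The privacy cost of watching for change can be divided among nodes that do not trust one another. With a budget of violation rounds, this reduces the leading error term by a factor of about $\sqrt k$. With a budget of drift, it multiplies the tolerable movement by about $k$. The lower bounds show that, in the stated ranges, neither gain can be improved by more than logarithmic factors.

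These results are asymptotic, and we have not evaluated them experimentally. The constants and logarithmic factors, especially in Theorem 5.2, are large enough that earlier methods may be preferable for few nodes. The lower bounds concern worst-case statistics and unbounded adversaries. Running sums admit smaller error through tree counters [3], [4], and cryptographic protocols lie outside Theorems 6.2 and 6.3. A trusted party can also gain on particular inputs whose local movements cancel, which our measure of drift does not reward.

It remains open to determine the exact logarithmic factors for tracking, the optimal dependence on $d$ when only a verdict is required, and whether the same accuracy is possible when the streams react to the protocol's output.
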